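\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\Box$\medskip}
\def\E{{\bf E}\,}
\def\Prob{{\rm Prob}}
\def\Tr{{\rm Tr}\,}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\vep{\varepsilon}
\def\ph{\varphi}
\def\tends{\rightsquigarrow}

\begin{document}

\title{ON THE SPECTRAL NORM OF BAND RANDOM MATRICES IN BOUNDED DOMAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-periodic gaussian hermitian band matrices $H$ indexed by $N$ points of $\Z^d$, $d\le3$. The entries inside the band have variance $1/b$, where $b$ is the volume of the band. We assume that $b/N\to0$, that $b\gg N^{5/6}$ if $d=1$, and that $b\gg N^{2/3}$ if $d=2,3$.

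We prove that for every index set the classical bound $2$ for $\|H\|$ can be lowered to $2-(c_d-o(1))(b/N)^{4/d}$, with probability tending to one. It cannot be lowered further, since balls attain it. If the index set fills a dilated bounded connected domain, the extreme eigenvalues obey the Tracy--Widom law. The leading shift of the edge and the scale of the fluctuations are then given by a variational problem of the fourth order. For $d=2,3$ the leading shift can be changed by deleting only $o(b)$ rows and columns near one interior point. For $d=1,2$ and such domains, our lower bound on $b$ is necessary for $\Prob\{\|H\|\le2\}\to1$.
\end{abstract}

\section{Random matrices and the edge of the spectrum}

The fine behavior of the extreme eigenvalues of band random matrices is usually studied under the assumption that the variances in every row add up to the same number. The ensemble considered by Khorunzhy \cite{K1} does not have this property, because its band is cut off by the border of the matrix. The deficient rows form a vanishing fraction of all rows, and they affect neither the semicircle law nor the limit of the spectral norm.

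We show that for wide bands these rows determine the first correction to the norm and change the scale of its fluctuations. We do this in dimensions one, two and three, where the answer depends on the shape of the index set.

\subsection{Gaussian Unitary Ensemble}

Let $I$ be a finite set and $S$ a symmetric matrix with non-negative entries. We consider centered gaussian hermitian matrices $H=(H_{xy})_{x,y\in I}$ with
\begin{equation}\label{cov}
\E H_{xy}H_{x'y'}=S_{xy}\,{\bf 1}\{x=y',\ y=x'\}.
\end{equation}
The case $|I|=N$, $S_{xy}=1/N$ is the Gaussian Unitary Ensemble (GUE). We use one classical fact about it \cite{TW,AGZ}. The number of GUE eigenvalues above $2+aN^{-2/3}$ converges in law to the number of points of the Airy process in $(a,\infty)$. This limit is a sum of independent Bernoulli variables with summable means, so it is determined by its moments. It vanishes with probability $F_2(a)\in(0,1)$, where $F_2$ is the continuous Tracy--Widom distribution function.

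\subsection{Matrices with a variance profile}

For general $S$, the natural candidate for the norm is
\begin{equation}\label{edge}
z_*=\min_{m\in(0,\infty)^I}\ \max_{x\in I}\Big(\frac1{m_x}+\sum_{y\in I}S_{xy}m_y\Big).
\end{equation}
This is the norm of the associated free operator \cite{Le} and the edge of the quadratic vector equation \cite{AEK}. If the row sums of $S$ do not exceed one, then $z_*\le2$. Improvements in terms of the powers of $S$ are given in \cite{EM}.

When all variances are of order $1/N$, the Tracy--Widom law holds at $z_*$ \cite{AEKS}. When they are only bounded by $1/b$, the results of \cite{BBH,BCSH} locate $\|H\|$ within $O(b^{-1/4}\log^{3/4}N)$ of $z_*$.

\section{Band random matrices in a domain}

Let $d\in\{1,2,3\}$, let $w$ be an odd integer, and put $b=w^d$. Given a set $I\subset\Z^d$ of $N$ points, we consider the ensemble (\ref{cov}) with
$$
S_{xy}=\frac1b\,{\bf 1}\{|x-y|_\infty\le w/2\}.
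$$
For $d=1$ and $I=\{1,\dots,N\}$ this is the ensemble of \cite{K1} with unit variance parameter.

The theorem of \cite{K1} states that $\limsup\|H\|\le2$ if $b\gg\log^3N$. The exponent was lowered to $3/2$ in \cite{K2}, and the optimal condition $b\gg\log N$ was reached in \cite{S,BH}. The sharp general estimate of \cite{BrH} gives $\|H\|\le2+O((b^{-1}\log N)^{2/3})$. All these bounds lie above $2$.

For periodic matrices with unimodular entries, Sodin \cite{S} proved the Tracy--Widom law when $d=1$ and $b\gg N^{5/6}$. Liu and Zou \cite{LZ1} extended it to tori of dimension $d\le3$ and $b\gg N^{1-d/6}$. Their later paper \cite{LZ2} treats more general entries and allows a boundary, provided the variances are reflected there so that $S$ remains stochastic. The effects described below are absent from these models.

To state our results, let $\Omega\subset\R^d$ be bounded and open. Since $d\le3$, functions in the Sobolev space $H^2(\R^d)$ are continuous. Let ${\cal A}(\Omega)$ consist of the probability densities in $H^2(\R^d)$ that vanish at every point outside $\Omega$, and put
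$$
J(\ph)=\int_{\{\ph>0\}}\frac{(\Delta\ph)^2}{4\ph}\,dt,\qquad
\mu(\Omega)=\inf_{{\cal A}(\Omega)}J,\qquad c_d=\frac{\mu(B)}{576},
$$
where $B$ is the centered ball of volume one. We shall see that $c_d>0$. In Section 5 we compute $c_1\approx4.87$.

\begin{theorem}\label{T1}
Let $b/N\to0$. Assume that $b/N^{5/6}\to\infty$ if $d=1$ and $b/N^{2/3}\to\infty$ if $d=2,3$. Then for arbitrary sets $I\subset\Z^d$ of $N$ points and every $c<c_d$,
$$
\Prob\{\|H\|\le2-c\,(b/N)^{4/d}\}\to1.
$$
The constant is optimal: if $I$ is the set of lattice points of a centered ball, then $(N/b)^{4/d}(2-\|H\|)\to c_d$ in probability.
\end{theorem}

We now turn to general shapes. Let $L\to\infty$ and $\delta=w/L$. In these terms the assumption on the band reads
\begin{equation}\label{wide}
\delta\to0,\qquad w/L^{5/6}\to\infty\ \ (d=1),\qquad w/L^{2/3}\to\infty\ \ (d=2,3).
\end{equation}
By a {\it domain} we mean a bounded connected open set whose boundary has measure zero. We say that the sets $I$ {\it fill} a domain $\Omega$ if
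\begin{itemize}
\item[(F1)] $I\subset L\overline\Omega$, and for every compact $K\subset\Omega$ we have $LK\cap\Z^d\subset I$ for large $L$;
\item[(F2)] for every open ball $O$ that meets $\partial\Omega$, we have $|(LO\cap\Z^d)\setminus I|/(L^d\delta^4)\to\infty$.
\end{itemize}
If $\Omega$ is the interior of its closure, then $L\Omega\cap\Z^d$ fills $\Omega$. No smoothness is required.

\begin{theorem}\label{T2}
Assume (\ref{wide}), and let $I$ fill a domain $\Omega$. Then $J$ has a unique minimizer $\ph$ in ${\cal A}(\Omega)$, and
$$
z_*=2-\Big(\frac{\mu(\Omega)}{576}+o(1)\Big)\delta^4 .
$$
Put $\kappa=(\int\ph^3)^{-1/2}$ and $T=(\kappa L^d)^{2/3}$. Then for all real $a,a'$,
\begin{equation}\label{TW}
\Prob\{T(\lambda_{\max}-z_*)\le a,\ T(-\lambda_{\min}-z_*)\le a'\}\to F_2(a)F_2(a').
\end{equation}
In particular, $\delta^{-4}(2-\|H\|)\to\mu(\Omega)/576$ in probability.
\end{theorem}

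H\"older's inequality gives $\kappa<|\Omega|$, so the fluctuations are strictly larger than those of a GUE matrix of the same size. The two theorems also imply the Faber--Krahn inequality $\mu(\Omega)|\Omega|^{4/d}\ge\mu(B)$.

The Dirichlet Laplacian in dimensions two and three does not notice the removal of a point. The spectral norm does.

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, let $d\in\{2,3\}$ and $t_0\in\Omega$. Let $I'$ be obtained from $I$ by deleting $j$ points, all at distance $o(L)$ from $Lt_0$.

(i) If $j/(b\delta^{4-d})\to0$, the conclusions of Theorem \ref{T2} hold for $I'$ with the domain $\Omega$.

(ii) If $j/(b\delta^{4-d})\to\infty$, they hold for $I'$ with the domain $\Omega\setminus\{t_0\}$, and $\mu(\Omega\setminus\{t_0\})>\mu(\Omega)$.

\noindent In both cases $z_*$ is computed for $I'$.
\end{theorem}

Thus a hole much smaller than the band can lower the norm, to the leading order, as much as any larger hole of diameter $o(L)$. Our last result shows that for narrower bands the bound $2$ cannot be lowered at all.

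\begin{theorem}\label{T4}
Let $d\in\{1,2\}$, $w\to\infty$, $\delta\to0$, and let $I$ fill a domain. Then $\Prob\{\|H\|\le2\}\to1$ if and only if $b/N^{1-d/6}\to\infty$. If $b/N^{1-d/6}\to0$, then $\Prob\{\lambda_{\max}>2\}\to1$.
\end{theorem}

For $d=3$ we do not claim that (\ref{wide}) is optimal. The periodic case suggests the threshold $b\gg N^{1/2}$, which our proof does not reach.

We use the method of high moments. The Catalan numbers are replaced by moments that depend on the site, and we study these in Section 3. Their continuum limit is governed by the equation $\Delta U=U^2+\mu$. For nearest-neighbor trees on a segment, this equation and the accompanying shift of the radius of convergence were found by Bouttier, Di Francesco and Guitter \cite{BDG}. Theorem \ref{T3} reflects the known fact that isolated singularities of $\Delta U=U^2$ are removable only for $d\ge4$ (see \cite{BV}).

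In Section 4 we sum the remaining terms of the moments and prove the theorems. The reduction of maps to schemes used there is classical; see \cite{O} for GUE and \cite{S,LZ1,LZ2} for band matrices. Section 5 contains auxiliary statements.

\section{Planar moments}

Vectors on $I$ are extended by zero to $\Z^d$, where $S$ is stochastic. They are multiplied entrywise and identified with diagonal matrices. A function $\chi$ on $\R^d$ is identified with the vector $\chi(x/L)$. For smooth $\chi$,
$$
S\chi-\chi=D\Delta\chi+O(\delta^3),\qquad D=\frac{w^2-1}{24L^2}\sim\frac{\delta^2}{24}.
$$
We write $f\tends\chi$ if the vectors $f$ are uniformly bounded and $L^{-d}\sum_{x\in I}|f_x-\chi(x/L)|\to0$. Throughout, $w\to\infty$, $\delta\to0$ and $n_0=\lceil\delta^{-2}\rceil$. We use the bounds (see Section 5.1)
\begin{equation}\label{heat}
(S^n)_{xy}\le\frac C{b\,n^{d/2}}\quad(n\ge1),\qquad S\ge-\tfrac12\ \mbox{ as an operator}.
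\end{equation}
In particular, $(S^{n_0})_{xy}\le CL^{-d}$.

\subsection{Recurrent relations}

Define vectors on $I$ by
$$
a_0=1,\qquad a_k=\sum_{j=0}^{k-1}a_{k-1-j}\,Sa_j,\qquad m(z)=\sum_{k\ge0}a_kz^{-2k-1}.
$$
Thus $a_k(x)$ is the sum, over plane trees with $k$ edges whose vertices are placed in $I$ with the root at $x$, of the product of $S$ over the edges. Put $m_*=m(z_*)$ and $\vep=2-z_*\ge0$. The following facts are standard.

\begin{lemma}\label{basic}
For $z\ge z_*$ the series $m(z)$ converges and satisfies $1/m+Sm=z$ on $I$. Moreover, $m(z)\ge1/z$ and $m(2)\le1$. The largest eigenvalue of $m(z)Sm(z)$ is at most $1$, and it equals $1$ at $z=z_*$. There is a probability vector $p$ on $I$ with $p=m_*^2Sp$, and for every probability vector $q$ on $I$,
\begin{equation}\label{hell}
\vep=\sum_{\Z^d}\big(\sqrt p-\sqrt{Sp}\,\big)^2\le\sum_{\Z^d}\big(\sqrt q-\sqrt{Sq}\,\big)^2 .
\end{equation}
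\end{lemma}

\begin{proof}
The minimum in (\ref{edge}) is attained, since one may restrict to $m\in[1/2,2b]^I$. The iterates of $m\mapsto(1+m\,Sm)/z$, started from zero, increase to $m(z)$. They stay below every positive vector with $1/m+Sm\le z$. This proves the first two sentences.

For $\eta>0$ the positive vector $h=m(z)-m(z+\eta)$ satisfies $h=m(z)m(z+\eta)(\eta+Sh)$, that is,
\begin{equation}\label{diff}
\big(m(z)^{-2}-S\big)h=\eta-\frac{h^2}{m(z)^2\,m(z+\eta)}\quad\mbox{on }I.
\end{equation}
Hence $m(z)m(z+\eta)S$ has spectral radius less than $1$, and we let $\eta\to0$. If the spectral radius of $m_*^2S$ were less than $1$, the implicit function theorem would give a positive solution for some $z<z_*$, contrary to (\ref{edge}). The Perron--Frobenius theorem now provides $p$.

Finally, $z_*=\sum_I(q/m_*+m_*Sq)\ge2\sum\sqrt{q\,Sq}$, with equality for $q=p$. This is (\ref{hell}).
\end{proof}

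We shall use the equation for $m$ in the form
\begin{equation}\label{eq}
m-Sm=2-z+(m-1)^2/m\quad\mbox{on }I .
\end{equation}

\subsection{Estimates valid for all index sets}

The next proof tests the stability of a solution on the solution itself, an idea that goes back to Crandall and Rabinowitz \cite{CR}.

\begin{lemma}\label{apriori}
Suppose that $|I|\le AL^d$, $z_*\le z_0\le2$ and $2-z_0\le A\delta^4$. Then, with $C=C(A)$ and for small $\delta$,
$$
m(z_0)\le1+C\delta^2,\qquad m(z_0)-m(z_0+\eta)\le C(\sqrt\eta+\delta^2)\quad(\eta>0).
$$
\end{lemma}

\begin{proof}
Put $m=m(z_0)$, $u=(m-1)_+$, $y=u/(1+u)$ and $\vep_0=A\delta^4$. Since $Su\ge S(m-1)$, equation (\ref{eq}) gives $u-Su\le\vep_0+u^2/m$ where $u>0$. Equivalently,
\begin{equation}\label{sub}
y\le\vep_0+Su .
\end{equation}
By Lemma \ref{basic}, $\sum u\,Su\le\sum u^2/m^2$. Therefore $\sum u^2(1-m^{-2})\le\sum u(\vep_0+u^2/m)$, which simplifies to
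$$
\sum uy^2\le\vep_0\sum u .
$$
The sites with $y^2\ge2\vep_0$ carry at most half of $\sum u$. Hence $\sum u\le C\delta^2L^d$ and $\sum uy^2\le Cb\,\delta^{6-d}$. For $0<\alpha<1$ we have $u\le\alpha+4\alpha^{-2}uy^2$, so $Su\le\alpha+C\alpha^{-2}\delta^{6-d}$. By (\ref{sub}), $\theta=\max u$ tends to zero. In particular, $\sum u^3\le Cb\,\delta^{6-d}$.

Suppose that $\theta\ge\delta^2$, and iterate the inequality $u\le(1+\theta)(\vep_0+Su)$ exactly $\lceil1/\theta\rceil$ times. By (\ref{heat}) and H\"older's inequality,
$$
\theta\le C\vep_0/\theta+C\big(\theta^{d/2}\delta^{6-d}\big)^{1/3}\le C\delta^2\big(1+(\theta/\delta^2)^{d/6}\big).
$$
Thus $\theta\le C\delta^2$. For the second estimate, evaluate (\ref{diff}) at a maximum of $h$. There $Sh\le h$, so $h^2\le C(\eta+\delta^2h)$.
\end{proof}

\subsection{The continuum limit}

\begin{lemma}\label{limit}
Let $I$ fill a domain $\Omega$.

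(a) $J$ has a unique minimizer $\ph$ in ${\cal A}(\Omega)$. It is positive in $\Omega$, and $\mu(\Omega)>0$. There is $U\in L^\infty_{loc}(\Omega)$ with $\Delta U\ge U^2+\mu(\Omega)$ in the sense of distributions.

(b) $\vep/D^2\to\mu(\Omega)$, $m_*\tends1$ and $L^dp\tends\ph$.

(c) The second largest eigenvalue of $F_*=m_*Sm_*$ is at most $1-c\delta^2$ for some $c>0$.

(d) For the sets $I'$ of Theorem \ref{T3}(i), statements (b) and (c) hold with the same $\mu(\Omega)$ and $\ph$.
\end{lemma}

\begin{proof}
We pass to subsequences freely, since the limits in (b) will turn out to be unique.

\smallskip\noindent{\it Step 1. Compactness.} Take a non-zero $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$, and let $q=\chi^4$. Then $|Sq-q|\le C\delta^2(\chi+\delta)^2$. Considering the cases $\chi\ge\delta$ and $\chi<\delta$, we get $(\sqrt q-\sqrt{Sq})^2\le C\delta^4$. After normalizing $q$, (\ref{hell}) gives $\vep\le C\delta^4$. We may assume that $\vep/D^2\to\mu'$.

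By Lemma \ref{apriori}, $m_*\le1+C\delta^2$, and so $p=(m_*^2S)^{n_0}p\le CL^{-d}$. It follows from (\ref{hell}) that $L^d\sum(p-Sp)^2\le C\delta^4$.

Put $\hat p(\xi)=\sum p_xe^{-i\xi x/L}$ for $\xi\in[-\pi L,\pi L]^d$, and let $\hat S(\xi)$ be the corresponding symbol of $S$. We have $1-\hat S\ge c\min(1,\delta^2|\xi|^2)$ and $\int\hat S^2=(2\pi/\delta)^d$. By the Cauchy--Schwarz inequality and Parseval's identity,
$$
\int_{|\xi|>R}|\hat S\hat p|\le C\delta^2\Big(\int_{|\xi|>R}\frac{\hat S^2}{(1-\hat S)^2}\Big)^{1/2}\le C\big(R^{d-4}+\delta^{4-d}\big)^{1/2}.
$$
The functions $\hat p$ are bounded and equicontinuous. Their locally uniform limit $\hat\ph$ satisfies $\int|\xi|^4|\hat\ph|^2<\infty$. Hence $L^dSp-\ph\to0$ uniformly, where $\ph\in H^2(\R^d)$ is a probability density supported in $\overline\Omega$.

By (\ref{hell}), $\sum_{x\notin I}(Sp)_x\le C\delta^4$. Condition (F2) now forces $\ph=0$ on $\partial\Omega$. Thus $\ph\in{\cal A}(\Omega)$.

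\smallskip\noindent{\it Step 2. The limiting equations.} We first prove a bound of Keller--Osserman type \cite{Ke}. The vector $y=1-m(2)$ takes values in $[0,1]$, and $Sy-y\ge y^2$ on $I$. Take a closed ball in $\Omega$ with center $t_1$ and radius $R$. Let $V=A\delta^2(R^2-|t-t_1|^2)^{-2}$ in its interior and $V=\infty$ elsewhere.

Where $V<1$ we have $R^2-|t-t_1|^2>\sqrt A\,\delta$. For a large constant $A$, Taylor's formula then gives $SV-V\le V^2$ there. At a positive maximum of $y-V$ we would get $y^2\le Sy-y\le SV-V\le V^2$, which is absurd. So $m_*\ge m(2)\ge1-V$.

Consequently $(1-m_*)/D$ is locally bounded in $\Omega$. This gives $m_*\tends1$ and $L^dp\tends\ph$. Let $U\in L^\infty_{loc}(\Omega)$ be a weak limit of $(1-m_*)/D$. Note that $U\ge-C$. Testing the identity $Sp-p=(1-m_*^2)Sp$ and equation (\ref{eq}) on smooth functions, we obtain
$$
\Delta\ph=2U\ph,\qquad\Delta U\ge U^2+\mu'\qquad\mbox{in }\Omega .
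$$
The inequality comes from the convexity of the square. By the strong maximum principle, $\ph>0$ in $\Omega$. Also, (\ref{hell}) gives $\vep\ge\sum_I(1-m_*)^2Sp$, whence $J(\ph)=\int U^2\ph\le\mu'$.

\smallskip\noindent{\it Step 3. Identification of the limit.} Lemma \ref{trunc} below shows that $J\ge\mu'$ on ${\cal A}(\Omega)$. So $\mu'=\mu(\Omega)$ and $\ph$ is a minimizer. Since $\ph$ is not harmonic in $\R^d$, we have $\mu(\Omega)>0$.

Let $\psi$ be another minimizer. Equality in the convexity inequality for $J((\ph+\psi)/2)$ gives $\Delta\psi=2U\psi$ almost everywhere in $\Omega$. For $\theta>0$ the function $g=(\psi-\theta)_+$ has compact support in $\Omega$. The equations for $\ph$ and $\psi$ yield
$$
\int\ph^2|\nabla(g/\ph)|^2=\int\big(|\nabla g|^2+2Ug^2\big)=-2\theta\int Ug\le C\theta .
$$
Letting $\theta\to0$, we find that $\psi/\ph$ is constant. This proves (a) and (b).

\smallskip\noindent{\it Step 4. The gap.} The quadratic form $Q(g)=L^{-d}\sum_Ig\,(m_*^{-2}-S)g$ on vectors on $I$ is non-negative. Suppose that $F_*$ has an eigenvalue $\lambda=1-o(\delta^2)$ with an eigenvector $f\perp p/m_*$, normalized by $\sum f^2=L^d$. Then $f=\lambda^{-n_0}F_*^{n_0}f$ is bounded, by (\ref{heat}). For $g=m_*f$ we have
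$$
Q(g_+)+Q(g_-)\le Q(g)=o(\delta^2).
$$
Since $m_*\le1+C\delta^2$, it follows that $L^{-d}\sum g_\pm(1-S)g_\pm\le C\delta^2$. The frequencies $|\xi|>R$ therefore carry at most $C(R^{-2}+\delta^2)$ of the squared norm of $g_\pm$. Regarded as step functions, $g_\pm$ converge along a subsequence in $L^2$ to non-negative functions $\psi_\pm\in H^1$. These are supported in $\overline\Omega$, they are not both zero, and $\psi_+\psi_-=0$.

For $\chi\in C_c^\infty(\Omega)$ we have $Q(\chi)=O(\delta^2)$, so $Q(g_\pm,\chi)=o(\delta^2)$ by the Cauchy--Schwarz inequality. In the limit, $\Delta\psi_\pm=2U\psi_\pm$ in $\Omega$. By the strong maximum principle, one of $\psi_\pm$ vanishes in $\Omega$. The orthogonality gives $\int\ph\psi_+=\int\ph\psi_-$, so both vanish. This contradiction proves (c).

\smallskip\noindent{\it Step 5. Small holes.} Let $q$ be the restriction of $p$ to $I'$. Then $\|p-q\|_1\le CjL^{-d}=o(\delta^4)$, and
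$$
\|\sqrt q-\sqrt{Sq}\|_2\le\sqrt\vep+2\|p-q\|_1^{1/2}.
$$
By (\ref{hell}), the values of $\vep$ for $I$ and $I'$ differ by $o(\delta^4)$. Step 1 applied to $I'$ gives a limit in ${\cal A}(\Omega)$. Step 2, performed in $\Omega\setminus\{t_0\}$, shows that $J\le\mu(\Omega)$ at this limit. So the limit is $\ph$. Step 4 can also be performed in $\Omega\setminus\{t_0\}$, which is connected.
\end{proof}

\subsection{Balls are extremal}

Rearrangement does not apply directly to $J$, which contains second derivatives. We apply it instead to the linear functionals whose supremum is $J$.

\begin{lemma}\label{FK}
For arbitrary sets with $|I|=L^d$, we have $\liminf\vep/D^2\ge\mu(B)$.
\end{lemma}

\begin{proof}
We may assume that $\vep\le C\delta^4$. Let $B'$ be a centered ball larger than $B$. Take the function $U$ of Lemma \ref{limit}(a) for $B'$, average it over rotations and mollify it. By convexity we obtain a smooth radial function $V$ with
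$$
\Delta V-V^2\ge\mu(B')\quad\mbox{in a neighborhood of }\overline B .
$$
Being subharmonic, $V$ is non-decreasing in the radius. We extend it from $\overline B$ to a smooth, radial, non-decreasing function on $\R^d$ that equals a constant $V_\infty$ near infinity.

Let $\tilde p$ be the density equal to $L^dp_x$ on the cube $(x+[0,1)^d)/L$. Its support has volume at most one. Fix $\alpha\in(0,1)$, and let $\psi=\tilde p*\Theta$, where $\Theta$ is the probability density proportional to $\exp(-\sqrt{1+|t|^2/\alpha^2})$. The function $\psi$ is positive and real analytic, and each of its derivatives is $O_\alpha(\psi)$. Let $S$ act on functions by averaging over the shifts $x/L$, $|x|_\infty\le w/2$. By (\ref{hell}), the convexity of $(s,s')\mapsto(\sqrt s-\sqrt{s'})^2$ and Taylor's formula,
\begin{equation}\label{smooth}
\vep\ge\int\big(\sqrt\psi-\sqrt{S\psi}\,\big)^2=D^2J(\psi)+O_\alpha(\delta^5).
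\end{equation}

Next, $\|\tilde p-S^n\tilde p\|_1\le n\|p-Sp\|_1\le2n\sqrt\vep$. The kernel $S^n$ is a product of one-dimensional symmetric unimodal kernels of height at most $C/(w\sqrt n)$. Hence the total variation of $S^n\tilde p$ is at most $C/(\delta\sqrt n)$. With $n=\lceil\alpha^{2/3}\delta^{-2}\rceil$ we get, for large $L$,
$$
\|\psi-\tilde p\|_1\le Cn\delta^2+C\alpha/(\delta\sqrt n)\le C\alpha^{2/3}.
$$
So the symmetric decreasing rearrangement $\psi^*$ has mass at most $C\alpha^{2/3}$ outside $B$.

Let $\zeta(t)$ be the value of $V$ on the boundary of the centered ball of volume $|\{\psi>\psi(t)\}|$. The level sets of $\psi$ have measure zero, so the pairs $(\zeta,\psi)$ and $(V,\psi^*)$ are equimeasurable. Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} gives
$$
\int(V_\infty-\zeta)\,e^{s\Delta}\psi\le\int(V_\infty-V)\,e^{s\Delta}\psi^*\qquad(s\ge0),
$$
with equality at $s=0$. We differentiate at $s=0$, letting $\Delta$ act on $\psi$ on the left and on $V$ on the right. Since $\int\Delta\psi=0$, this gives $\int\zeta\Delta\psi\ge\int\psi^*\Delta V$. Therefore
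$$
J(\psi)\ge\int(\zeta\Delta\psi-\zeta^2\psi)\ge\int(\Delta V-V^2)\psi^*\ge\mu(B')-C_V\alpha^{2/3}.
$$
Combine this with (\ref{smooth}). Let $L\to\infty$, then $\alpha\to0$, and finally $B'\to B$, using the scaling relation $\mu(B')=|B'|^{-4/d}\mu(B)$.
\end{proof}

\subsection{Behavior near the edge}

From now on we assume (\ref{wide}) and $|I|\le CL^d$, and $T$ denotes a sequence of order $L^{2d/3}$. Put $\omega=1/(b\delta)$ if $d=1$ and $\omega=1/b$ if $d=2,3$. Then
$$
T\omega\to0,\qquad L^{-d}\delta^{-2}\le\omega,\qquad T\delta^4\to\infty .
$$
By (\ref{heat}), $(S^n)_{xy}\le C\omega/n$ for $n\le2n_0$. For such $n$, the matrix $G_n=S+\dots+S^n$ therefore satisfies, by Minkowski's inequality,
\begin{equation}\label{green}
\sum_y(G_n)_{xy}^{\,j}\le Cn\,\omega^{j-1}\quad(j=1,2,3),\qquad(G_n)_{xy}\le C\omega(1+\log n).
\end{equation}
We need the symmetric $I\times I$ matrices
$$
P(z_1,z_2)=S+SMS+SMSMS+\cdots,\qquad M=m(z_1)m(z_2).
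$$
Negative arguments are allowed, with $m(-z)=-m(z)$. Section 4 uses only the following two conditions, in which $\bar z\in[z_*,2]$ tends to $2$.

\medskip\noindent{\bf Condition (A).} There is a constant $C$ with the following properties. First, $m(\bar z)\le2$ and
\begin{equation}\label{sqrt}
m(\bar z)-m(\bar z+\eta)\le C\sqrt\eta\qquad(0<\eta\le1).
\end{equation}
Second, let $s_0>0$ and $\rho=1/(T\sqrt{s_0})$. For $L\ge L(s_0)$ and $s_0/T\le\eta\le1$, the entries of $P=P(\bar z+\eta,\bar z+\eta)$ satisfy
\begin{equation}\label{A}
\sum_yP_{xy}^{\,j}\le C\eta^{-1/2}\rho^{j-1}\quad(j=1,2,3),\qquad P_{xy}\le C\rho\,\eta^{-1/4}.
\end{equation}

\noindent{\bf Condition (B).} We have $\bar z=z_*$ and $T=(\kappa L^d)^{2/3}$, where $\kappa^{-2}=\int_\Omega\ph^3$ and $\int_\Omega\ph=1$. Whenever $T(z_i-z_*)\to s_i>0$, we have
$$
m(z_i)\tends1,\qquad\sqrt T\,(m_*-m(z_i))\tends\kappa\sqrt{s_i}\,\ph,\qquad T\max_{x,y}|P_{xy}(z_1,-z_2)|\to0,
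$$
$$
TP_{xy}(z_1,z_2)=\frac{\kappa^2\psi_x\psi_y}{\sqrt{s_1}+\sqrt{s_2}}+Y_{xy},\qquad\psi\tends\ph,\qquad\max_xL^{-d}\sum_y|Y_{xy}|^3\to0 .
$$

The GUE satisfies both conditions with $d=1$, $L=N$, $\Omega=(0,1)$, $\ph=1$ and $z_*=2$. Indeed, in that case $m(2+\eta)=1-\sqrt\eta+O(\eta)$ and $P_{xy}=1/(N(1-M))$.

\begin{lemma}\label{LA}
For band matrices, the bounds $2-\bar z=O(\delta^4)$ and (\ref{sqrt}) imply (A). In particular, (A) holds for $\bar z=2-c'\delta^4$ if $z_*\le2-c''\delta^4$ with constants $c''>c'>0$.
\end{lemma}

\begin{proof}
Let $m=m(\bar z+\eta)$. Differentiating the equation gives $-m'=m^2+m^2S(-m')$, so $Pm^2\le S(-m')$. By convexity in $z$ and (\ref{sqrt}), $-m'\le C\eta^{-1/2}$. As $m\ge1/3$, this proves (\ref{A}) for $j=1$.

Put $n=\lceil\min(\eta^{-1/2},\delta^{-2})\rceil$. Separating the first $n$ terms of $P$ and using Lemma \ref{apriori}, we get
$$
P_{xy}\le C(G_n)_{xy}+C(S^nP)_{xy}\le C(G_n)_{xy}+\frac{C\eta^{-1/2}}{b\,n^{d/2}}.
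$$
The last term is at most $C\eta^{-1/2}L^{-d}\le C\rho$ if $\eta\le\delta^4$, and at most $C\omega$ otherwise. For large $L$ we have $\omega\le\rho$. Now (\ref{A}) follows from (\ref{green}) and the case $j=1$, on treating separately the entries with $(G_n)_{xy}\le\rho$ and those with $(G_n)_{xy}>\rho$.

For the last assertion, apply Lemma \ref{apriori} with $z_0=2-c''\delta^4$. By convexity, $-m'(z)\le C(z-z_0)^{-1/2}$ for $z\ge\bar z$. Integration gives (\ref{sqrt}).
\end{proof}

\begin{lemma}\label{LB}
If statements (b) and (c) of Lemma \ref{limit} hold, then (A) and (B) hold with $\bar z=z_*$.
\end{lemma}

\begin{proof}
Consider a vector $M\le m_*^2$ with $\|m_*^2-M\|_\infty=o(\delta^2)$, and put $F=M^{1/2}SM^{1/2}$. By (c), $F$ has a simple top eigenvalue $1-\gamma$ with $0\le\gamma=o(\delta^2)$. The rest of its spectrum lies in $[-2/3,1-c\delta^2/2]$. Its unit eigenvector $f$ is within $o(1)$ of the normalized vector $f_*\propto p/m_*$.

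The rows of $F^{n_0}$ have $\ell^2$ norm at most $CL^{-d/2}$. Hence $|f|\le CL^{-d/2}$, and $L^{d/2}f\tends\ph/\|\ph\|_2$. Let
$$
R=\sum_{n\ge1}\big(F^n-(1-\gamma)^nff^{\top}\big).
$$
We bound the terms with $n\le2n_0$ entrywise. In the others we split off $F^{n_0}$ on each side and use the gap. This gives $|R_{xy}|\le C(G_{2n_0})_{xy}+CL^{-d}\delta^{-2}$. By (\ref{green}),
\begin{equation}\label{rem}
\sum_y|R_{xy}|\le C\delta^{-2},\qquad L^{-d}\sum_y|R_{xy}|^3\le C\omega^3.
\end{equation}

Now let $h=m_*-m(z_*+\eta)$ with $\eta\le\delta^4$. We pair (\ref{diff}) with $p$, and we also solve it by means of (\ref{rem}) with $F=F_*$. For some number $a$, we obtain
\begin{equation}\label{fold}
\sum\frac{p\,h^2}{m_*^2\,m(z_*+\eta)}=\eta,\qquad\|h-aL^dp\|_\infty\le C\delta^{-2}\big(\eta+\|h\|_\infty^2\big).
\end{equation}
Since $\sum p(L^dp)^2\to\kappa^{-2}>0$, these relations bound $|a|$ and imply
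$$
\|h\|_\infty\le C_1\sqrt\eta+C_1\delta^{-2}\|h\|_\infty^2 .
$$
The vector $h$ is continuous in $\eta$ and vanishes at $\eta=0$. So $\|h\|_\infty\le2C_1\sqrt\eta$ as long as $4C_1^2\sqrt\eta<\delta^2$. For larger $\eta$, Lemma \ref{apriori} gives $h\le C\sqrt\eta$. This proves (\ref{sqrt}), and hence (A).

If $T\eta\to s$, the error in (\ref{fold}) is $o(T^{-1/2})$. Thus $a\sim\kappa\sqrt\eta$ and $\sqrt Th\tends\kappa\sqrt s\,\ph$. Take $M=m(z_1)m(z_2)$ and $h_i=m_*-m(z_i)$. Then $\|F-F_*\|=O(T^{-1/2})=o(\delta^2)$, and first order perturbation theory gives
$$
\gamma=\sum f_*^2\,\frac{h_1+h_2}{m_*}+O\Big(\frac1{T\delta^2}\Big)\sim\frac{\sqrt{s_1}+\sqrt{s_2}}{\kappa\,\|\ph\|_2^2\,\sqrt T}.
$$
The required form of $P(z_1,z_2)$ now follows from (\ref{rem}), the relation $T^{3/2}=\kappa L^d$ and
$$
P(z_1,z_2)=M^{-1/2}\Big(\frac{1-\gamma}\gamma ff^\top+R\Big)M^{-1/2}.
$$
Finally, $P(z_1,-z_2)=S-SM^{1/2}(1+F)^{-1}M^{1/2}S$. Its entries are $O(1/b)=o(1/T)$, because $\|(1+F)^{-1}\|\le3$ and the rows of $S$ have $\ell^2$ norm at most $b^{-1/2}$.
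\end{proof}

\section{High moments of band random matrices}

\subsection{Main proposition and proofs of the theorems}

\begin{proposition}\label{main}
If (A) holds, then for large $L$ there is an even $k\ge T$ with $\E\Tr(H/\bar z)^k\le C$. If (A) and (B) hold, then (\ref{TW}) holds.
\end{proposition}

\noindent{\it Proof of Theorems \ref{T2} and \ref{T3}.} Theorem \ref{T2} and Theorem \ref{T3}(i) follow from Lemmas \ref{limit} and \ref{LB} and Proposition \ref{main}. The convergence in probability uses $T\delta^4\to\infty$.

In case (ii) the sets $I'$ fill the domain $\Omega\setminus\{t_0\}$, because $b\delta^{4-d}=L^d\delta^4$. The minimizer for this domain belongs to ${\cal A}(\Omega)$ and vanishes at $t_0$. By Lemma \ref{limit}(a) it is not a minimizer for $\Omega$, which gives the strict inequality.\hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{T1}.} Put $L=N^{1/d}$ and $T=N^{2/3}$, so that $\delta^4=(b/N)^{4/d}$. Choose positive $c',c''$ with $c<c'<c''<c_d$. Lemma \ref{FK} gives $z_*\le2-c''\delta^4$ for large $L$. By Lemma \ref{LA}, Proposition \ref{main} and Markov's inequality,
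$$
\Prob\{\|H\|>2-c\delta^4\}\le C\Big(\frac{2-c'\delta^4}{2-c\delta^4}\Big)^T\to0 .
$$
The assertion about balls is a case of Theorem \ref{T2}.\hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{T4}.} Sufficiency follows from Theorem \ref{T2}. For the converse we use Ehrhard's inequality \cite{Eh} in the manner of \cite{PV}: if $X$ is a convex function of a gaussian vector, then $\Phi^{-1}(\Prob\{X\le a\})$ is concave in $a$. Here $\Phi$ is the normal distribution function.

Apply this to $X=T(\lambda_{\max}-z_*)$ for the cube $\{1,\dots,L_0\}^d$. Theorem \ref{T2} holds along every admissible sequence. Hence there is $A$ such that, whenever $L_0\ge Aw$ and $w\ge AL_0^{1-d/6}$, we have $2-z_*\le C(w/L_0)^4$, and $\Prob\{X\le0\}$ and $\Prob\{X\le1\}$ are bounded away from $0$ and $1$. By concavity, $\Prob\{X>a\}\ge\Phi(-Ca)$ for $a\ge1$.

Take $L_0=\lfloor\theta w^{6/(6-d)}\rfloor$ with a small fixed $\theta>0$. Then $T(2-z_*)$ stays bounded as $w\to\infty$. So for the cube, $\Prob\{\lambda_{\max}>2\}\ge c(\theta)>0$.

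Disjoint cubes in $I$ give independent principal submatrices. If $I$ contains $n$ disjoint cubes of side $L_0$, then $\Prob\{\lambda_{\max}\le2\}\le(1-c(\theta))^n$. If $b/N^{1-d/6}$ is bounded along a subsequence, then $n\ge1$ along it for small $\theta$. If this ratio tends to zero, we can take $n\to\infty$.\hfill$\Box$

\medskip It remains to prove Proposition \ref{main}.

\subsection{Expansion of the cumulants}

Fix $n\ge1$; constants may depend on it. Let ${\cal C}(k)$ be the joint cumulant of $\Tr H^{k_1},\dots,\Tr H^{k_n}$. By Wick's formula, it is a sum over the connected orientable gluings of $n$ polygons, the $i$-th of which has $k_i$ sides and one marked corner. A gluing contributes the sum, over all placements of its vertices in $I$, of the product of $S$ over its edges.

For a gluing with $v$ vertices and $e$ edges, put $r=e-v+1$. Let ${\cal C}_r(k)\ge0$ be the part of ${\cal C}(k)$ with given $r$, and put
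$$
W_r(z_1,\dots,z_n)=\sum_k{\cal C}_r(k)\prod_iz_i^{-k_i-1}.
$$
The case $r=0$ occurs only for $n=1$, and then $W_0(z)=\sum_xm_x(z)$.

Let $r\ge1$. Call a vertex marked if it contains a marked corner. Delete the unmarked vertices of degree one repeatedly, and then erase the unmarked vertices of degree two. What remains is a {\it scheme}, that is, a gluing whose unmarked vertices have degree at least three.

The original gluing is recovered uniquely. One subdivides the edges, and then inserts a plane tree in each unmarked corner and two plane trees, one on each side of the mark, in each marked corner. Hence $W_r$ is the sum over schemes of the following weights, summed over the placements of the vertices:
\begin{itemize}
\item a corner of polygon $i$ at the site $x$ gives $m_x(z_i)$, or $m_x(z_i)^2$ if it is marked;
\item an edge from $x$ to $y$ whose sides lie in polygons $i$ and $j$ gives $P_{xy}(z_i,z_j)$.
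\end{itemize}

If a scheme has $n'\le n$ marked vertices, then counting degrees gives
$$
q:=2r+2n-2-v=\sum_{\rm unmarked}(\deg-3)+\sum_{\rm marked}(\deg-1)+2(n-n')\ge0 .
$$
Thus a scheme has $O(r)$ edges. Cutting the $r$ edges outside a spanning tree encodes it by a plane tree with $O(r)$ edges, a pairing of $2r$ of its leaves, and the positions of the marks. So there are at most $C^rr^r$ schemes.

\begin{lemma}\label{scheme}
Assume (A). Let $s\ge s_0$, $\eta=s/T\le1$ and $|z_i|\ge\bar z+\eta$. For $L\ge L(s_0)$, the weight of a scheme is at most
$$
C^r\,T^n\,s^{3/2-n-r}\,s_0^{-r/2}\,\eta^{q/4}
$$
in absolute value, with $C$ independent of $r$, $s$ and $s_0$.
\end{lemma}

\begin{proof}
By monotonicity we may take all $z_i=\bar z+\eta$. Order the vertices so that the last one is marked and every other vertex has a later neighbor. At each vertex keep three of the edges leading to later vertices, or all of them if there are fewer. Bound all other edges, including loops, by $C\rho\eta^{-1/4}$.

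An unmarked vertex of degree three carries no loop. Indeed, on an orientable surface such a loop would bound a polygon with a single corner, and this corner would be marked. It follows that an unmarked vertex discards at most $\deg-3$ edges, and a marked vertex at most $\deg-1$. So at most $q$ edges are discarded.

Now sum over the positions of the vertices in the chosen order, using H\"older's inequality and (\ref{A}). The result is at most $C^rL^d\eta^{-(v-1)/2}\rho^r\eta^{-q/4}$. It remains to substitute $v=2r+2n-2-q$ and $L^d\le CT^{3/2}$.
\end{proof}

\begin{lemma}\label{univ}
Assume (A) and (B). Let $r\ge1$, $T(z_i-z_*)\to s_i>0$ and $\sigma_i=\pm1$. Then $T^{-n}\sigma_1\cdots\sigma_nW_r(\sigma_1z_1,\dots,\sigma_nz_n)$ converges. The limit is zero unless all signs agree. If they agree, it depends only on $n$, $r$ and the $s_i$.
\end{lemma}

\begin{proof}
By Lemma \ref{scheme}, only the schemes with $q=0$ contribute. They have $n$ marked vertices of degree one, $v_3=2r+n-2$ vertices of degree three, $e=3r+2n-3$ edges, and no loops.

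Sum over the vertices as in the previous proof. By H\"older's inequality, every term containing a factor $Y$ from (B) is negligible. If the signs do not agree, some edge separates polygons of opposite signs, and the whole weight is negligible for the same reason. Changing all signs does not change the expression in the lemma.

Suppose that all signs are positive. Then the sums over the vertices factorize. A vertex of degree one gives $L^d\int\ph=L^d$ to the leading order, and a vertex of degree three gives $L^d\kappa^{-2}$. The weight is therefore asymptotic to
$$
L^{dv}\kappa^{-2v_3}\Big(\frac{\kappa^2}T\Big)^e\prod_{\rm edges}\frac1{\sqrt{s_i}+\sqrt{s_j}}
=T^n\prod_{\rm edges}\frac1{\sqrt{s_i}+\sqrt{s_j}},
$$
because $L^d=T^{3/2}/\kappa$, $2e=v+2v_3$ and $3v/2-e=n$.
\end{proof}

\subsection{Summation of the expansion}

Put $\tau=\bar zT$, $|k|=\sum k_i$ and $\sigma^k=\prod\sigma_i^{k_i}$. Let $\nu_r^\sigma$ be the measure that gives the point $k/\tau$ the mass $\tau^{-n}\sigma^k{\cal C}_r(k)\bar z^{-|k|}$. Put $\nu^\sigma=\sum_r\nu_r^\sigma$, and omit $\sigma$ when all signs are positive. The Laplace transform of $\nu_r^\sigma$ at $(s_1,\dots,s_n)$ is
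\begin{equation}\label{lap}
\tau^{-n}\prod_i(\sigma_iz_i)\ W_r(\sigma_1z_1,\dots,\sigma_nz_n),\qquad z_i=\bar ze^{s_i/\tau}.
\end{equation}

Assume (A). For fixed $r\ge1$, (\ref{lap}) is bounded by Lemma \ref{scheme}. For $r=0$, only even $k$ occur, so the sign is irrelevant, and
\begin{equation}\label{zero}
\int(e^{-st}-e^{-(s+1)t})\,d\nu_0(t)=\frac1T\sum_x\big(m_x(\bar ze^{s/\tau})-m_x(\bar ze^{(s+1)/\tau})\big)+O(L^d/T^2).
\end{equation}
This is bounded by (\ref{sqrt}).

To control large $r$, fix $A\ge1$ and $s_0\ge1$. Only $r\le nAT$ contribute to $\nu([0,A]^n)$, since $r\le|k|/2$. For $nAs_0\le r\le nAT$, put $s=r/(nA)$ and $z=\bar z+s/T$. By Lemma \ref{scheme} and the count of schemes,
$$
\nu_r([0,A]^n)\le CT^{-n}e^{nAs}\,W_r(z,\dots,z)\le\big(C_A/\sqrt{s_0}\big)^r .
$$
For large $s_0$ this is summable in $r$, uniformly in large $L$.

Thus $\nu$ is bounded on compact subsets of $(0,\infty)^n$. For $n=1$, the bound $\nu([1,2])\le C$ gives an even $k\in[\tau,2\tau]$ with $\E\Tr(H/\bar z)^k\le C$. This is the first assertion of Proposition \ref{main}.

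Now assume (B) as well. Then (\ref{zero}) tends to $\sqrt{s+1}-\sqrt s$, and (\ref{lap}) converges by Lemma \ref{univ}. The restriction of $\nu_r$ to any parity class of $k$ is a positive measure and a linear combination of the $\nu_r^\sigma$. We apply the continuity theorem for Laplace transforms to these restrictions and sum over $r$. It follows that $\nu^\sigma$ converges vaguely on $(0,\infty)^n$. The limit is zero for mixed signs, and otherwise it is the same as for GUE.

\subsection{From moments to extreme eigenvalues}

For the eigenvalues $\lambda_j$ of $H$, put
$$
\xi_j=\tau\log(|\lambda_j|/z_*),\qquad X_\pm(t)=\sum_{\pm\lambda_j>0}e^{t\xi_j}.
$$
Then $\Tr(H/z_*)^k=X_+(k/\tau)+(-1)^kX_-(k/\tau)$ for $k\ge1$.

The function $\Lambda(t)=\E\prod_i(X_++X_-)(t_i)$ is convex on $(0,\infty)^n$, being a mixture of exponentials. At the points $k/\tau$ with all $k_i$ even, it is a sum of products of normalized cumulants. By Section 4.3, its averages over such points in cubes of fixed size are locally bounded. By Jensen's inequality and convexity, $\Lambda$ itself is locally bounded, uniformly in $L$.

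The functions $\E\prod_iX_{\sigma_i}(t_i)$ are analytic for ${\rm Re}\,t_i>0$ and bounded by $\Lambda({\rm Re}\,t)$. Hence they are locally equicontinuous, and so are the joint cumulants ${\cal K}^\sigma(t)$ of the variables $X_{\sigma_i}(t_i)$. We have
$$
\sigma^k{\cal C}(k)z_*^{-|k|}=\sum_{\sigma'}(\sigma\sigma')^k\,{\cal K}^{\sigma'}(k/\tau).
$$
The terms with $\sigma'\ne\sigma$ alternate in sign, so $\nu^\sigma-{\cal K}^\sigma(t)\,dt\to0$ vaguely. Therefore ${\cal K}^\sigma$ converges locally uniformly. The limit is zero for mixed signs, and otherwise it is the same as for GUE.

It follows that the Laplace transforms $\E\prod_iX_{\sigma_i}(t_i)$ of the moment measures of the points $\xi_j$ converge on $(0,\infty)^n$. Their limits factorize over the two signs into the limits for GUE. After multiplication by the exponential of the sum of the coordinates, the moment measures therefore converge weakly.

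Let ${\cal N}_\pm(a)=\#\{j:\pm\lambda_j>0,\ \xi_j>a\}$. For $a,a'$ outside a countable set, all mixed moments of ${\cal N}_+(a)$ and ${\cal N}_-(a')$ converge to the products of the corresponding GUE limits. For GUE these counts converge in law and have bounded moments of all orders, so the limits are the moments of the Airy counts. By Section 1.1, the pair $({\cal N}_+(a),{\cal N}_-(a'))$ converges in law to a pair of independent Airy counts.

The probability that both counts vanish thus tends to $F_2(a)F_2(a')$. Since $z_*e^{a/\tau}=z_*+(a+o(1))/T$ and $F_2$ is continuous, (\ref{TW}) follows for all $a,a'$. Proposition \ref{main} is proved.

\section{Auxiliary propositions}

\subsection{The kernel $S$}

The symbol $\hat S(\xi)$ is the product of the numbers $s(\xi_j/L)$, where
$$
s(\theta)=\frac{\sin(w\theta/2)}{w\sin(\theta/2)},\qquad|\theta|\le\pi .
$$
This even function decreases from $1$ to $0$ on $[0,2\pi/w]$, and $|s(\theta)|\le\pi/(w|\theta|)$. Together with Taylor's formula at zero, this gives $s\ge-1/2$ and $|s(\theta)|\le(1+cw^2\theta^2)^{-1/2}$ for $w\ge3$. The lower bounds for $S$ and $1-\hat S$ follow. Integration of $|s|^n$ gives the first bound in (\ref{heat}) for $n\ge2$, and the case $n=1$ is the definition of $S$.

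\subsection{A lower bound for $J$}

The next lemma is the reason why no regularity of $\partial\Omega$ is needed. Its proof uses Maz'ya's smooth truncation of non-negative functions \cite{Ma} and an integral inequality of the kind studied in \cite{JM}.

\begin{lemma}\label{trunc}
Let $U\in L^\infty_{loc}(\Omega)$ satisfy $\Delta U\ge U^2+\mu'$ in the sense of distributions. Then $J(\psi)\ge\mu'$ for every $\psi\in{\cal A}(\Omega)$.
\end{lemma}

\begin{proof}
We may assume that $J(\psi)<\infty$. We first show that
\begin{equation}\label{LV}
\int_{\{\psi>0\}}\frac{|\nabla\psi|^4}{\psi^3}\le C_d\,J(\psi).
\end{equation}
Recall that $\Delta\psi=0$ almost everywhere on $\{\psi=0\}$. Mollifying $\psi$ and adding a positive constant do not increase $J$. By Fatou's lemma, it suffices to treat $\psi=e^f$ with $f$ smooth and constant outside a compact set. Put
$$
X^2=\int\frac{(\Delta\psi)^2}\psi,\qquad Y^2=\int\psi|\nabla f|^4,\qquad Z^2=\int\psi|\nabla^2f|^2 .
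$$
Bochner's formula gives
$$
\int\Delta\psi\,\Delta f=-\int\psi\,\nabla f\cdot\nabla\Delta f=Z^2-\frac12\int\Delta\psi\,|\nabla f|^2 .
$$
Since $\Delta\psi/\psi=\Delta f+|\nabla f|^2$, we get $Z^2\le X^2+XY/2$ and $Y\le X+\sqrt d\,Z$. Hence $Y\le CX$, which is (\ref{LV}).

Let $\chi$ be smooth with $0\le\chi\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\psi_\theta=\psi\,\chi(\psi/\theta)^4$. This function belongs to $H^2$. It has compact support in $\Omega$, because $\psi$ is continuous. By the chain rule,
$$
J(\psi_\theta)\le J(\psi)+C\int_{\{\theta<\psi<2\theta\}}\Big(\frac{(\Delta\psi)^2}\psi+\frac{|\nabla\psi|^4}{\psi^3}\Big).
$$
The last integral tends to zero with $\theta$, by (\ref{LV}). After mollification, $\psi_\theta$ can be used as a test function, so
$$
\mu'\int\psi_\theta\le\int\big(U\Delta\psi_\theta-U^2\psi_\theta\big)\le J(\psi_\theta).
$$
It remains to let $\theta\to0$.
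\end{proof}

\subsection{The constant in dimension one}

Let $K(k)$ be the complete elliptic integral of the first kind with modulus $k$. We show that
\begin{equation}\label{c1}
c_1=\frac19\max_{0<k<1}K(k)^4\big(16k^2(1-k^2)-1\big).
\end{equation}
Numerically, the maximum is attained near $k^2=0.71$, and $c_1\approx4.87$.

As in \cite{BDG}, we use the Weierstrass function $\wp$, here with real invariants $g_2<0$ and $g_3$. The function $U=6\wp$ solves $U''=U^2+\mu$ with $\mu=-3g_2$. Let $e$ be the only real root of $Q(u)=4u^3-g_2u-g_3$. Define $a>0$ and $k$ by $a^2=3e^2-g_2/4$ and $3e=2a(1-2k^2)$. The substitution $u=e+a\tan^2(\theta/2)$ gives the real period $\ell$:
$$
\ell=2\int_e^\infty\frac{du}{\sqrt{Q(u)}}=\frac{2K(k)}{\sqrt a},\qquad\mu\ell^4=64K(k)^4\big(16k^2(1-k^2)-1\big).
$$
As $g_3$ varies, $k$ runs over the interval where the last expression is positive. Choose the invariants so that this expression is maximal and $\ell=1$. Then $\partial\ell/\partial g_3=0$.

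The function $\ph=\partial\wp/\partial g_3$ solves $\ph''=2U\ph$, and $\ph(t)\sim t^4/28$ at zero. Differentiating $\wp(t)=\wp(\ell-t)$ gives $\ph(t)=\ph(1-t)$. Differentiating $t=\int_{\wp(t)}^\infty Q^{-1/2}du$ shows that $\ph>0$ on $(0,1/2)$. Thus $\ph$, restricted to $(0,1)$ and normalized, belongs to ${\cal A}((0,1))$.

Integration by parts gives $\int(U^2+\mu)\ph=\int U\ph''=2\int U^2\ph$, so $J(\ph)=\int U^2\ph=\mu$. By Lemma \ref{trunc}, $\mu((0,1))=\mu$. This proves (\ref{c1}).

\end{document}
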